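\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\title{On Iterative Hard Thresholding Methods for Simulating\\ Weakly Entangled Quantum Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum computation can be simulated classically if all of its states have small Schmidt rank. In practice the states are only close to having small rank, and the simulator discards small singular values after every gate. The standard analysis of this method lets the error grow exponentially in the number $T$ of gates. We show that the growth disappears when the working rank is enlarged by a polynomial factor: the final squared error is then at most $1+\eta$ times the sum of the best squared approximation errors of the \emph{exact} states. As a consequence, circuits with logarithmic R\'enyi entanglement entropy of any fixed order $\alpha<1$ can be simulated in polynomial time, which settles a question of Van den Nest. We also address the question of Jozsa and Linden of how far a pure-state computation may stray from products of small blocks and remain simulable. We raise their exponentially small tolerance to $(n\sqrt T)^{-1-\kappa}$ for $n$ qubits and any $\kappa>0$, and show that the power of $T$ is optimal unless all of BQP is classically easy. Our analysis extends to Hamiltonian dynamics and to circuits with intermediate measurements.
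\end{abstract}

\section{Introduction}
A state of $n$ qubits has $2^n$ amplitudes, so a classical computer can follow a quantum computation only by exploiting structure. The best understood structure is limited entanglement. Jozsa and Linden \cite{JL} gave an efficient simulation of circuits whose states always factor into blocks of bounded size. Vidal \cite{Vidal03} did the same for circuits whose states always have polynomial Schmidt rank, by storing them as matrix product states (MPS). These theorems are the usual grounds for saying that a pure-state quantum speed-up requires entanglement.

Both hypotheses, however, are destroyed by arbitrarily small perturbations. Jozsa and Linden therefore asked how large a distance from their class can be tolerated \cite[Section 3]{JL}, and proved that a distance exponentially small in the number of gates can be. Van den Nest \cite{VdN} showed that there are real limits: quantum computation remains universal when the von Neumann entropy, or any R\'enyi entropy of order $\alpha\ge1$, is polynomially small across every bipartition.

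Van den Nest left two proposals open. The first is that Vidal's theorem might hold for R\'enyi entropies of order $\alpha<1$ \cite[Section V]{VdN}. His evidence was that a logarithmic bound on these entropies guarantees the \emph{existence} of good MPS approximations \cite{VC,SWVC}. The second is that entanglement summed over the repeated runs of a computation might be a better measure of its power \cite[Section VII]{VdN}.

Meanwhile, practitioners use a simple method: apply a gate, keep the largest singular values across each cut, and repeat \cite{Vidal04,Sch}. This is a form of iterative hard thresholding (IHT). The issue behind all of the questions above is whether such a method finds good approximations whenever they exist.

\subsection{Insufficiency of Best-approximation based Guarantees for Simulation}
Consider a single cut. Suppose that the simulated state is at distance $e$ from the exact one, and that the exact one is at distance $\sqrt\eps$ from rank $r$. Optimality of the truncated singular value decomposition (SVD) shows that thresholding to rank $r$ moves the simulated state by at most $e+\sqrt\eps$. The new error is thus at most $2e+\sqrt\eps$, and after $T$ gates the bound is of order $2^T\sqrt\eps$. Gates are unitary, so they provide no contraction to offset this growth. Under a R\'enyi bound, $\eps$ may decay only polynomially in $r$, and so this argument calls for exponential rank.

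Existing guarantees avoid the difficulty in several ways. One can bound the error by the weights that the simulator actually discards \cite{Vidal04,Napp}, but these belong to the simulated states, about which the hypothesis says nothing. One can use worst-case bounds on the spread of entanglement \cite{Osborne,Kim}, at a cost exponential in the evolution time. For adiabatic evolution with a constant gap, one can use the gap to remove errors as they arise \cite{Hastings}. We know of no earlier result that derives a polynomial time simulation from inverse polynomial MPS approximability of the exact states alone.

\subsection{Overview of Results}
Our starting point is an idea of Jain, Tewari and Kar \cite{JTK} from high-dimensional statistics. They observed that thresholding behaves far better than a general non-convex projection when it keeps many more components than the target has. They used this to analyze IHT for badly conditioned objectives, whose gradient steps contract only slightly. We use it for dynamics that do not contract at all.

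Let $\eps_r(\psi)$ be the squared distance from $\psi$ to the MPS of rank $r$, and let $\psi_1,\dots,\psi_T$ be the exact states. Our first result is that thresholding at rank $s\ge257(nT/\eta)^2r$ returns a vector $\phi_T$ with
\[
\|\psi_T-\phi_T\|^2\le(1+\eta)\sum_{t=1}^T\eps_r(\psi_t).
\]
The right-hand side involves only the exact computation, and the errors add in squares. From this we obtain the following.
\begin{itemize}
\item Circuits with R\'enyi entropy at most $S$, for a fixed $\alpha<1$, can be simulated to error $\delta$ in time $2^{3S}\poly(n,T,1/\delta)$. This proves Van den Nest's first proposal.
\item Circuits that stay within distance about $(n\sqrt T)^{-1-\kappa}$ of products of bounded blocks can be simulated in polynomial time, even if the blocks are unknown and change at every gate. At distance $T^{-1/2+\kappa}$ the problem is BQP-hard.
\item Entanglement summed over runs does not measure computational power, since a single run with polynomially small entropy is already universal. However, if the entropy is summed over gates as well, giving a total $\mathcal E$, then time $2^{O(\mathcal E)}\poly(n,T)$ per run suffices for constant accuracy.
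\end{itemize}

Our one-cut estimate, Lemma~\ref{lem:cut}, is a form of Lemmas 1 and 2 of \cite{JTK}. Closely related forms appear in \cite{ShenLi,LiuBarber}, and we claim no novelty for it. The nearest tools in the MPS literature are the trimming lemmas used for ground states \cite{LVV,ALVV} and the compression procedure used for learning in \cite{CC}, which preserve overlaps with low-rank states up to an additive error. Using trimming in place of Lemma~\ref{lem:cut} in our argument would add a term $O(nT\sqrt{r/s})$ to the bound above. That is enough for inverse polynomial accuracy, while the relative estimate makes the ratio $s/r$ independent of the accuracy.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:iht} proves the error bound and extends it to measurements, and Section~\ref{sec:renyi} applies it under R\'enyi entropy bounds. Section~\ref{sec:variants} treats two variants of the method, which handle integrated entanglement and changing blocks. Section~\ref{sec:lower} gives lower bounds and Section~\ref{sec:conc} discusses what remains open.

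\section{Problem Setup and Notations}\label{sec:setup}
\textbf{Matrix Product States.} Consider $n$ sites in a line. Sites are qubits unless we say otherwise. For each \emph{cut} $c\in\{1,\dots,n-1\}$, a vector $\psi$ can be viewed as a matrix with rows indexed by the first $c$ sites and columns by the rest. Let $\lambda_{c,1}\ge\lambda_{c,2}\ge\cdots$ be its squared singular values. We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Logarithms are in base $2$.

\begin{definition}[Approximation Error]
Let $\M_r$ be the set of vectors, not necessarily normalized, that have rank at most $r$ at every cut. We set $\eps_r(\psi)=\min_{u\in\M_r}\|\psi-u\|^2$.
\end{definition}

\begin{definition}[Entanglement Entropy]
For a unit vector and $0<\alpha<1$, the R\'enyi entropy at cut $c$ is $\frac1{1-\alpha}\log\sum_i\lambda_{c,i}^\alpha$. The von Neumann entropy is $\sum_i\lambda_{c,i}\log(1/\lambda_{c,i})$. Entropies across other bipartitions are defined in the same way.
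\end{definition}

The elements of $\M_r$ are the MPS of bond dimension $r$. We use the following standard bound, valid for sites of any dimension \cite[Theorem 2.2]{Ose} (see also \cite{VC}):
\begin{equation}\label{eq:tt}
\eps_r(\psi)\le\sum_{c=1}^{n-1}\sum_{i>r}\lambda_{c,i}.
\end{equation}

\noindent\textbf{Circuits.} A circuit starts from $\psi_0=|0\cdots0\rangle$ and produces $\psi_t=U_t\psi_{t-1}$ for $t=1,\dots,T$. Each \emph{step} $U_t$ is a unitary, given as a matrix product operator of bond dimension at most $4$. The main example is a \emph{gate}, which acts on at most three qubits at arbitrary positions. Two other examples are a layer of disjoint nearest-neighbor two-qubit gates, and the move of one qubit to another position in the line.

\medskip\noindent\textbf{Simulation.} The goal is to compute an MPS $\phi$ close to $\psi_T$. One can sample standard basis measurements of $\phi/\|\phi\|$ in polynomial time, and their distribution is within total variation distance $\|\psi_T-\phi\|$ of the true one. We count arithmetic operations and treat the SVD as an exact operation of cubic cost.

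\section{Iterative Hard-thresholding Method}\label{sec:iht}
We study Algorithm~\ref{algo:iht}. Its thresholding operator $P_s$ is the usual sweep of truncated SVDs. Starting from $z_0=z$, for $c=1,\dots,n-1$ we obtain $z_c$ by keeping the $s$ largest singular values of $z_{c-1}$ at cut $c$. We then set $P_s(z)=z_{n-1}$, which lies in $\M_s$. For a circuit, each iteration costs $O(ns^3)$ operations in MPS form \cite{Sch,Ose}. The error bounds in this section hold for sites of any dimension.

\begin{algorithm}[t]
\caption{Iterative Hard-thresholding for Circuits}\label{algo:iht}
\begin{algorithmic}[1]
\STATE \textbf{Input}: steps $U_1,\dots,U_T$, working rank $s$
\STATE $\phi_0=\psi_0$
\FOR{$t=1,\dots,T$}
\STATE $\phi_t=P_s(U_t\phi_{t-1})$ \hfill // no renormalization
\ENDFOR
\STATE \textbf{Output}: $\phi_T$
\end{algorithmic}
\end{algorithm}

When $s\gg r$, the part discarded at a cut is almost orthogonal to every nearby matrix of rank $r$. Throughout, let $s\ge r$ and $\gamma=\sqrt{r/(s+1-r)}$.

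\begin{lemma}\label{lem:cut}
Let $Z_s$ be a rank-$s$ truncated SVD of a matrix $Z$, and let $Y$ have rank at most $r$. Then
\[
|\ip{Y}{Z-Z_s}|\le\gamma\|Z-Y\|\,\|Z_s-Y\|
\qquad\text{and}\qquad
\|Z_s-Y\|\le e^{\gamma}\|Z-Y\|.
\]
\end{lemma}

The exact state need not have low rank. Passing to its best approximation by the triangle inequality would cost $\sqrt{\eps_r(\psi)}$ in distance at every step. The next lemma pays only $\eps_r(\psi)$ in squared distance. This difference is what leads to the optimal tolerance later.

\begin{lemma}\label{lem:sweep}
If $n\gamma\le1/4$, then for all vectors $z$ and $\psi$,
\[
\|P_s(z)-\psi\|^2\le(1+8n\gamma)\left(\|z-\psi\|^2+\eps_r(\psi)\right).
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:iht}. They give our main error bound.

\begin{theorem}\label{thm:main}
Let $U_1,\dots,U_T$ be linear maps of operator norm at most $1$, and let $\psi_t=U_t\psi_{t-1}$. Let $0<\eta\le1$, and run Algorithm~\ref{algo:iht} with $s\ge257(nT/\eta)^2r$. Then for every $t\le T$,
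\[
\|\psi_t-\phi_t\|^2\le(1+\eta)\sum_{i=1}^t\eps_r(\psi_i).
\]
\end{theorem}
\begin{proof}
We have $s+1-r\ge256(nT/\eta)^2r$, so $8n\gamma\le\eta/(2T)$. Let $E_t=\|\psi_t-\phi_t\|^2$. Since $\|U_t\phi_{t-1}-\psi_t\|^2\le E_{t-1}$, Lemma~\ref{lem:sweep} gives
\begin{equation}\label{eq:rec}
E_t\le\Big(1+\frac{\eta}{2T}\Big)\big(E_{t-1}+\eps_r(\psi_t)\big).
\end{equation}
Now use $E_0=0$ and $(1+\eta/(2T))^T\le e^{\eta/2}\le1+\eta$.
\end{proof}

\subsection{Circuits with Measurements}\label{sec:meas}
We now let each step be a measurement that may depend on earlier outcomes. Given the record $x$ of outcomes so far, the next step has Kraus operators $M_{x,y}$ with $\sum_yM_{x,y}^\dagger M_{x,y}=I$. We assume that there are $O(1)$ of them, that each acts on at most three qubits, and that they can be computed from $x$ in polynomial time. A gate is the case of a single outcome. Noise is included by choosing Kraus operators for it and ignoring their outcomes.

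Let $\widehat\psi_t$ be the normalized random state after $t$ steps of the exact process. The \emph{output} is the full record together with a final standard basis measurement of all qubits.

\begin{theorem}\label{thm:meas}
Let $W=\sum_{t=1}^T\E\,\eps_r(\widehat\psi_t)$. There is a classical algorithm that runs in time $\poly(n,T,r)$ and samples a distribution within total variation distance $3\sqrt W$ of the output distribution.
\end{theorem}
The proof, given in Appendix~\ref{app:iht}, sums Lemma~\ref{lem:sweep} over all records. No lower bound on the probabilities of the outcomes is needed.

\section{Simulation under R\'enyi Entropy Bounds}\label{sec:renyi}
Theorem~\ref{thm:main} turns any sufficiently accurate statement about the existence of MPS approximations into an algorithm. We first use it to answer Van den Nest's question and then treat two related settings. His formulation bounds the entropy across all bipartitions, whereas we need only the $n-1$ cuts.

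\begin{theorem}\label{thm:renyi}
Fix $0<\alpha<1$ and let $0<\delta<1$. Suppose that every state of a circuit has R\'enyi entropy of order $\alpha$ at most $S$ at every cut. Let
\[
r=\Big\lceil2^S\big(2nT/\delta^2\big)^{\alpha/(1-\alpha)}\Big\rceil,\qquad s=257(nT)^2r.
\]
Then Algorithm~\ref{algo:iht} returns $\phi_T$ with $\|\psi_T-\phi_T\|\le\delta$ in time $2^{3S}\poly(n,T,1/\delta)$. In particular, polynomial size circuits with $S=O(\log n)$ can be simulated to any inverse polynomial accuracy in polynomial time.
\end{theorem}
\begin{proof}
Fix a state and a cut, and let $R=\sum_i\lambda_i^\alpha\le2^{(1-\alpha)S}$. Since $\lambda_r^\alpha\le R/r$, we have the familiar tail bound (cf.\ \cite{VC})
\begin{equation}\label{eq:tail}
\sum_{i>r}\lambda_i\le\lambda_r^{1-\alpha}R\le R^{1/\alpha}r^{-(1-\alpha)/\alpha}\le(2^S/r)^{(1-\alpha)/\alpha}.
\end{equation}
By \eqref{eq:tt}, $\eps_r(\psi_t)\le\delta^2/(2T)$ for all $t$. Apply Theorem~\ref{thm:main} with $\eta=1$.
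\end{proof}

The value of $S$ need not be known. The vector discarded at step $t$ has squared norm $\|\phi_{t-1}\|^2-\|\phi_t\|^2$, so the triangle and Cauchy--Schwarz inequalities give
\[
\|\psi_T-\phi_T\|^2\le T(1-\|\phi_T\|^2)\le2T\|\psi_T-\phi_T\|.
\]
We may therefore double $s$ until the middle expression is at most $\delta^2$. This certifies the answer, and Theorem~\ref{thm:renyi} with accuracy $\delta^2/(2T)$ bounds the running time.

\medskip\noindent\textbf{Hamiltonian Dynamics.} Let $H=h_1+\dots+h_J$, where each term has norm at most $1$ and acts on at most three qubits at arbitrary positions. Suppose that $e^{-iHt}\psi_0$ satisfies the entropy bound of Theorem~\ref{thm:renyi} for all $0\le t\le\tau$. Use $K$ rounds of the first-order product formula, each of length $\Delta=\tau/K$. This is a circuit of $JK$ gates. Each round has error at most $J^2\Delta^2$, and a partial round moves the state by at most $J\Delta$. So every state of the circuit is within $(\tau J^2+J)\Delta$ of the exact trajectory, and
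\[
\sum_{t=1}^{JK}\eps_r(\psi_t)\le\frac{2J\tau^2(\tau J^2+J)^2}{K}+2JKn\,(2^S/r)^{(1-\alpha)/\alpha}.
\]
Choosing first $K$ and then $r$, Theorem~\ref{thm:main} yields $e^{-iH\tau}\psi_0$ to error $\delta$ in time $2^{3S}\poly(n,J,\tau,1/\delta)$. Thus logarithmic growth of a R\'enyi entropy of order below one implies a cost polynomial in the evolution time.

\medskip\noindent\textbf{Monitored Circuits.} Frequent measurements can keep entanglement low \cite{SRN}, and a similar effect underlies the simulation of shallow two-dimensional circuits in \cite{Napp}. In the setting of Section~\ref{sec:meas}, suppose that $\E\sum_i\lambda_{c,i}^\alpha\le2^{(1-\alpha)S}$ at every time and cut of the exact process. A tail $w=\sum_{i>r}\lambda_i$ is at most $1$, so the first two inequalities of \eqref{eq:tail} give $w\le w^\alpha\le Rr^{-(1-\alpha)}$. Hence $W\le nT(2^S/r)^{1-\alpha}$. By Theorem~\ref{thm:meas}, the output can be sampled to error $\delta$ in time $\poly(n,T,2^S,1/\delta)$.

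\section{Delayed and Reordered Methods}\label{sec:variants}
Theorem~\ref{thm:main} allows arbitrary unitaries between two thresholding operations. We use this freedom in two ways: to threshold less often, and to change the order of the qubits.

\subsection{Delayed Hard Thresholding Methods}
Fix an integer $m\ge1$ and choose $o\in\{1,\dots,m\}$ uniformly at random. The \emph{delayed} method is Algorithm~\ref{algo:iht} with $P_s$ applied only at times $t\equiv o\pmod m$. It is useful even when the total approximation error is larger than one.

\begin{theorem}\label{thm:delay}
Suppose that the states of a circuit satisfy $\sum_t\eps_r(\psi_t)\le W$. With $s=257(nT)^2r$, the delayed method runs in time $O(64^m\,nTs^3)$ and satisfies $\E\|\psi_T-\phi_T\|^2\le2W/m$. In particular, mean squared error $\delta^2$ is reached in time $2^{O(W/\delta^2)}\poly(n,T,r)$.
\end{theorem}
\begin{proof}
The bond dimension never exceeds $4^ms$, which gives the running time. Treat the steps leading up to each application of $P_s$ as a single unitary. The steps after the last application do not change the error. Theorem~\ref{thm:main} bounds the squared error by $2\sum_{t\equiv o}\eps_r(\psi_t)$, and we average over $o$.
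\end{proof}

For polynomial $r$, a squared error of $O(\log T/T)$ per step can therefore be tolerated in polynomial time at any constant accuracy. We can also handle the von Neumann entropy, for which no analogue of Theorem~\ref{thm:renyi} is expected \cite{VdN}.

\begin{corollary}\label{cor:vn}
Mean squared error $\delta^2$ can be reached within the following times.
\begin{enumerate}
\item[(a)] Let $\bar S_t$ be the von Neumann entropy of $\psi_t$ averaged over all $2^n$ bipartitions, and suppose $\sum_t\bar S_t\le\mathcal E$. Then time $2^{O(\mathcal E/\delta^2)}\poly(n,T)$ suffices.
\item[(b)] Let $S_{t,c}$ be the von Neumann entropy of $\psi_t$ at cut $c$, and suppose $\sum_{t,c}S_{t,c}\le\mathcal V$. Then time $2^{O((\mathcal V/\delta^2)^{1/3})}\poly(n,T)$ suffices.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:variants}. To simulate $N$ independent runs it is enough to divide $\delta^2$ by $N$, since infidelity is at most the squared error and is subadditive under tensor products. The exponent in (a) then becomes the entropy summed over all steps of all runs. In (b), a circuit of $w$ nearest-neighbor layers on $w$ qubits has $\mathcal V\le w^3$. An exponent $o(\mathcal V^{1/3})$ would thus simulate every such circuit in time $2^{o(w)}$.

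\subsection{Reordered Hard Thresholding Methods}
Following \cite{JL}, call a state \emph{$p$-blocked} if it is a tensor product over some partition of the qubits into blocks of size at most $p$. The partition is not given, and it may change with time. Such a state can have exponential rank in a given order of the qubits, so the simulator must find a suitable order as it goes.

For a set $A$ of qubits, let $q_A(v)$ be the distance from $v$ to the set of vectors that factor between $A$ and its complement. This function is $1$-Lipschitz in $v$. Its square is $\|v\|^2$ minus the top eigenvalue of the reduced density matrix on $A$, so it is easy to compute from an MPS when $|A|\le p$. Sets with small $q_A$ are closed under Boolean operations in the following sense.

\begin{lemma}\label{lem:closure}
If $A$ is the intersection or the union of $A_1,\dots,A_k$, then $q_A(v)\le2\sum_iq_{A_i}(v)$.
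\end{lemma}

Algorithm~\ref{algo:reorder} uses the small sets that nearly factor to choose an order. It then reaches that order one move at a time, thresholding after each move.

\begin{algorithm}[t]
\caption{Reordered Hard-thresholding}\label{algo:reorder}
\begin{algorithmic}[1]
\STATE \textbf{Input}: gates $U_1,\dots,U_T$, block size $p$, working rank $s$, tolerance $\zeta$
\STATE $\phi=\psi_0$, $\pi_0=$ the given order, $\cP_0=$ the partition into single qubits
\FOR{$t=1,\dots,T$}
\STATE $z=U_t\phi$
\STATE List all sets $A$ with $|A|\le p$ and $q_A(z)\le2\zeta$
\STATE $\cP_t=$ the partition in which two qubits share a part iff no listed set separates them
\STATE $\pi_t=$ any order in which each part of $\cP_t$ is contiguous
\STATE $\phi=P_s(z)$ \hfill // in the order $\pi_{t-1}$
\FOR{$i=1,\dots,n-1$}
\STATE Move the $i$-th qubit of $\pi_t$ to position $i$, and set $\phi=P_s(\phi)$
\ENDFOR
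\ENDFOR
\STATE \textbf{Output}: $\pi_T$ and $\phi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blocked}
There is an absolute constant $C$ for which the following holds. Fix $p\ge1$ and $\kappa>0$. Suppose that every state $\psi_t$ of a circuit of $T$ gates satisfies $\|\psi_t-u_t\|^2\le\eps$ for some $p$-blocked unit vector $u_t$, where
\[
\eps\le(Cp^2n^2T)^{-1-\kappa}.
\]
Let $j=\lceil1/\kappa\rceil$ and $r=(n+1)^j2^{(j+5)p}$. Then Algorithm~\ref{algo:reorder}, with $s=257(n^2T)^2r$ and $\zeta^2=8nT\eps$, runs in time $\poly(n,T)$ and returns an MPS $\phi$ in the order $\pi_T$ with
\[
\|\psi_T-\phi\|^2\le8nT\eps.
\]
\end{theorem}
\begin{proof}(Sketch)
The simulator knows the state only to accuracy $\zeta$, so it may split a true block whose pieces are weakly entangled. Ignoring this entanglement would cost at least a multiple of $\zeta$ per gate and bring back exponential growth. The enlarged rank lets us keep it. We expand $u_t$ to order $j$ around a product over the pieces. The expansion has rank at most $r$ in every order that the algorithm visits, and its remainder has squared norm $O(p^2n\zeta^2)^{j+1}\le\eps$. Theorem~\ref{thm:main} then keeps the error below $\zeta$. Appendix~\ref{app:variants} has the full argument.
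\end{proof}

Jozsa and Linden assume that $\|\psi_t\psi_t^\dagger-\beta_t\|_1\le\xi$ for a possibly mixed $p$-blocked state $\beta_t$. This implies our hypothesis with $\eps=2\xi^2$. Indeed, $\beta_t$ has a $p$-blocked top eigenvector $u_t$, with eigenvalue at least $1-\xi/2$. So $\|\psi_t\psi_t^\dagger-u_tu_t^\dagger\|_1\le2\xi$, and $\|\psi_t-u_t\|^2\le2\xi^2$ for a suitable phase. Our tolerance in their norm is therefore of order $(n\sqrt T)^{-1-\kappa}$, whereas \cite[Theorem 2]{JL} requires $\xi$ to be exponentially small in $T$.

\section{Lower Bounds}\label{sec:lower}
We now show that both the enlarged rank and the dependence of our tolerances on $T$ are needed. The proofs are in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Working Rank.} The exponential growth in the standard analysis can really occur.

\begin{theorem}\label{thm:blowup}
For all $s\ge2$ and $T\ge1$ there are unitaries $U_1,\dots,U_T$ on two sites of dimension $2s+1$ such that the output of Algorithm~\ref{algo:iht} satisfies, for every scalar $b$,
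\[
\|\psi_T-b\,\phi_T\|^2\ge\frac12\Big(1+\frac1{3\sqrt s}\Big)^{T-1}\sum_{t=1}^T\eps_2(\psi_t)>0.
\]
\end{theorem}
So in the generality of Theorem~\ref{thm:main}, a constant factor guarantee requires $s=\Omega(T^2)$, whether or not the iterates are renormalized.

\medskip\noindent\textbf{Tolerance.} The construction in \cite{VdN} runs a circuit in a branch of small amplitude and needs many runs to detect the answer. We instead accumulate the answer coherently, in the spirit of interaction-free measurement and counterfactual computation \cite{Kwiat,MJ}.

\begin{theorem}\label{thm:zeno}
Let $V$ be a circuit of $m$ two-qubit gates on $O(m)$ qubits that accepts with probability $a$, and let $K\ge4$. One can efficiently construct a circuit of $T=\Theta(mK)$ gates on $O(m)$ qubits with the following properties. Each of its states is within distance $O(K^{-1/2})$ of a product state, and it accepts with probability $\sin^2(\pi a/2)+O(K^{-1/2})$.
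\end{theorem}

The cases $a\le1/3$ and $a\ge2/3$ give acceptance probabilities at most $1/4+o(1)$ and at least $3/4-o(1)$. The squared distance to product states is $\eps=O(m/T)$. Taking $K$ to be a large power of $m$ shows that simulation is BQP-hard under the promise $\eps\le n^{-k}T^{-1+\kappa}$, for any fixed $k$ and $\kappa>0$, even with $r=p=1$. Hence the power of $T$ in the tolerances of Theorems~\ref{thm:delay} and~\ref{thm:blocked} is optimal unless BQP is classically easy.

In this circuit the largest Schmidt weight across every bipartition is $1-O(1/K)$. Every von Neumann entropy is therefore $O((m+\log K)/K)$, and yet one run decides the problem with bounded error. So the number of runs times the largest entropy, which is the measure proposed in \cite{VdN}, can be polynomially small in a universal computation. Corollary~\ref{cor:vn}(a) shows that summing over gates repairs the proposal.

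\section{Discussion and Conclusions}\label{sec:conc}
We have shown that if all states of a circuit can be approximated to every inverse polynomial accuracy by MPS of polynomial rank, then the ordinary truncation method finds such approximations in polynomial time. The only change to the method is the one that \cite{JTK} made for sparse regression, namely to keep more components than the target needs. This extends Vidal's theorem to all R\'enyi orders below one. It also determines the power of $T$ in the tolerance of the Jozsa--Linden theorem for pure states.

Several questions remain. Our polynomial overheads are large, and we have not shown that their dependence on $n$ is necessary. Our results concern pure states and pure-state trajectories, whereas the exponentially small tolerance of \cite{JL} also holds for mixed-state computations. Finally, it would be interesting to extend Theorem~\ref{thm:blocked} to states that are close to general MPS in an unknown and changing order.

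\begin{thebibliography}{99}
\bibitem{JL} R. Jozsa and N. Linden. On the role of entanglement in quantum computational speed-up. \emph{Proc. R. Soc. A} 459, 2003. arXiv:quant-ph/0201143.
\bibitem{Vidal03} G. Vidal. Efficient classical simulation of slightly entangled quantum computations. \emph{Phys. Rev. Lett.} 91:147902, 2003.
\bibitem{VdN} M. Van den Nest. Universal quantum computation with little entanglement. \emph{Phys. Rev. Lett.} 110:060504, 2013. Section numbers refer to arXiv:1204.3107.
\bibitem{VC} F. Verstraete and J. I. Cirac. Matrix product states represent ground states faithfully. \emph{Phys. Rev. B} 73:094423, 2006.
\bibitem{SWVC} N. Schuch, M. M. Wolf, F. Verstraete and J. I. Cirac. Entropy scaling and simulability by matrix product states. \emph{Phys. Rev. Lett.} 100:030504, 2008.
\bibitem{Vidal04} G. Vidal. Efficient simulation of one-dimensional quantum many-body systems. \emph{Phys. Rev. Lett.} 93:040502, 2004.
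\bibitem{Sch} U. Schollw\"ock. The density-matrix renormalization group in the age of matrix product states. \emph{Ann. Phys.} 326, 2011.
\bibitem{Napp} J. Napp, R. La Placa, A. Dalzell, F. Brand\~ao and A. Harrow. Efficient classical simulation of random shallow 2D quantum circuits. \emph{Phys. Rev. X} 12:021021, 2022.
\bibitem{Osborne} T. J. Osborne. Efficient approximation of the dynamics of one-dimensional quantum spin systems. \emph{Phys. Rev. Lett.} 97:157202, 2006.
\bibitem{Kim} D. Kim et al. Spectral small-incremental-entangling: breaking quasi-polynomial complexity barriers in long-range interacting systems. arXiv preprint, 2025.
\bibitem{Hastings} M. B. Hastings. Quantum adiabatic computation with a constant gap is not useful in one dimension. \emph{Phys. Rev. Lett.} 103:050502, 2009.
\bibitem{JTK} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NIPS}, 2014. arXiv:1410.5137.
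\bibitem{ShenLi} J. Shen and P. Li. A tight bound of hard thresholding. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem{LiuBarber} H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference} 9, 2020.
\bibitem{LVV} Z. Landau, U. Vazirani and T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. \emph{Nature Phys.} 11, 2015.
\bibitem{ALVV} I. Arad, Z. Landau, U. Vazirani and T. Vidick. Rigorous RG algorithms and area laws for low energy eigenstates in 1D. \emph{Commun. Math. Phys.} 356, 2017.
\bibitem{CC} C. Cedillo Vayson de Pradenne and J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.
\bibitem{Ose} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{SRN} B. Skinner, J. Ruhman and A. Nahum. Measurement-induced phase transitions in the dynamics of entanglement. \emph{Phys. Rev. X} 9:031009, 2019.
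\bibitem{Kwiat} P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. Kasevich. Interaction-free measurement. \emph{Phys. Rev. Lett.} 74:4763, 1995.
\bibitem{MJ} G. Mitchison and R. Jozsa. Counterfactual computation. \emph{Proc. R. Soc. A} 457, 2001.
\bibitem{HM} A. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. \emph{J. ACM} 60, 2013.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:iht}}\label{app:iht}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $D=Z-Z_s$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z$, padded with zeros. The operator norm of $D$ is $\sigma_{s+1}$. By the Eckart--Young theorem,
\[
\|Z-Y\|^2\ge\sum_{i>r}\sigma_i^2\ge(s+1-r)\sigma_{s+1}^2.
\]
Let $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $Z_s$. Then $D=PDQ$, and $PYQ=P(Y-Z_s)Q$ has rank at most $r$. By duality of the operator and nuclear norms,
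\[
|\ip YD|=|\ip{PYQ}{D}|\le\sigma_{s+1}\sqrt r\,\|PYQ\|\le\gamma\|Z-Y\|\,\|Z_s-Y\|.
\]
This is the first claim. Since $\ip ZD=\|D\|^2$, we also have
\[
\|Z_s-Y\|^2=\|Z-Y\|^2-\|D\|^2+2\re\ip YD\le\|Z-Y\|^2+2\gamma\|Z-Y\|\,\|Z_s-Y\|.
\]
Solving this quadratic inequality gives $\|Z_s-Y\|\le(\gamma+\sqrt{1+\gamma^2})\|Z-Y\|$. The factor equals $e^{\operatorname{arsinh}\gamma}\le e^\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $z_0,\dots,z_{n-1}$ be the vectors of the sweep, and put $d_c=z_{c-1}-z_c$ and $d=z-P_s(z)=\sum_cd_c$. We have $z_c=\Pi_cz_{c-1}$, where $\Pi_c$ projects the first $c$ sites onto the retained left singular vectors with nonzero singular value. Put $\Pi_0=I$.

The projection $\Pi_{c-1}$ acts only on the first $c-1$ sites and fixes $z_{c-1}$. It therefore fixes the column space of $z_{c-1}$ at cut $c$, and so the range of $\Pi_c$ is contained in that of $\Pi_{c-1}$. Hence $P_s(z)$ lies in the range of every $\Pi_c$, which shows that $P_s(z)\in\M_s$. As $\Pi_cd_c=0$, it also shows that $P_s(z)\perp d$, that is, $\ip zd=\|d\|^2$.

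Let $u\in\M_r$ attain $\eps_r(\psi)$. Then
\begin{align}
\|P_s(z)-\psi\|^2&=\|z-\psi\|^2+\big(2\re\ip{\psi-u}{d}-\|d\|^2\big)+2\re\ip ud\nonumber\\
&\le\|z-\psi\|^2+\eps_r(\psi)+2\sum_c|\ip u{d_c}|,\label{eq:square}
\end{align}
where the inequality uses $\|\psi-u-d\|^2\ge0$. The vector $u$ has rank at most $r$ at every cut, so the second claim of Lemma~\ref{lem:cut} gives $\|z_c-u\|\le e^{c\gamma}\|z-u\|$. The first claim, together with $e^{2n\gamma}\le2$, now gives
\[
2\sum_c|\ip u{d_c}|\le2n\gamma e^{2n\gamma}\|z-u\|^2\le4n\gamma\|z-u\|^2\le8n\gamma\big(\|z-\psi\|^2+\eps_r(\psi)\big).
\]
Substituting this into \eqref{eq:square} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meas}]
Let $s=257(nT)^2r$. Starting from $\psi_0$ at the empty record, define unnormalized vectors by
\[
\psi_{xy}=M_{x,y}\psi_x,\qquad\phi_{xy}=P_s(M_{x,y}\phi_x).
\]
The exact process produces the record $x$ with probability $\|\psi_x\|^2$. Since $\eps_r$ is homogeneous of degree two, $\sum_{|x|=t}\eps_r(\psi_x)=\E\,\eps_r(\widehat\psi_t)$.

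Let $E_t=\sum_{|x|=t}\|\psi_x-\phi_x\|^2$. Apply Lemma~\ref{lem:sweep} to each record and sum, using $\sum_y\|M_{x,y}v\|^2=\|v\|^2$. This gives \eqref{eq:rec} with $\eta=1$ and with $\E\,\eps_r(\widehat\psi_t)$ in place of $\eps_r(\psi_t)$. Hence $E_T\le2W$.

The algorithm follows a single record. From $x$ it moves to $xy$ with probability $\|\phi_{xy}\|^2/\|\phi_x\|^2$. These numbers sum to at most one because $P_s$ does not increase norms. With the remaining probability it reports failure. After $T$ steps it samples a string $b$ by measuring $\phi_x/\|\phi_x\|$.

The algorithm thus outputs $(x,b)$ with probability $|\phi_x(b)|^2$, while the exact process does so with probability $|\psi_x(b)|^2$ and never fails. The total variation distance is
\[
\sum_{x,b}\big(|\psi_x(b)|^2-|\phi_x(b)|^2\big)_+\le2\sum_{x,b}|\psi_x(b)|\,|\psi_x(b)-\phi_x(b)|\le2\sqrt{E_T}\le3\sqrt W.\qedhere
\]
\end{proof}

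\section{Proofs for Section~\ref{sec:variants}}\label{app:variants}

\begin{proof}[Proof of Corollary~\ref{cor:vn}]
(a) Harrow and Montanaro's analysis of the product test \cite{HM} gives an absolute constant $c_0>0$ such that every unit vector $\psi$, with reduced density matrices $\rho_A$, satisfies
\[
2^{-n}\sum_{A\subseteq\{1,\dots,n\}}\tr\rho_A^2\le1-c_0\,\eps_1(\psi).
\]
Here $\eps_1(\psi)$ equals one minus the largest squared overlap of $\psi$ with a product state. Since $1-\lambda\le\log(1/\lambda)$, the quantity $1-\tr\rho_A^2$ is at most the von Neumann entropy of $\rho_A$. Thus $\eps_1(\psi_t)\le\bar S_t/c_0$, and Theorem~\ref{thm:delay} applies with $r=1$ and $W=\mathcal E/c_0$.

(b) Let $m\ge1$ be an integer. Since $\lambda_{c,i}\le1/i$, the state $\psi_t$ satisfies $\sum_{i>2^m}\lambda_{c,i}\le S_{t,c}/m$. Select the residue class of cuts modulo $m$ on which the sum of $S_{t,c}$ is smallest. Merge the qubits of each resulting interval into one site. By \eqref{eq:tt}, there is a vector $u$ with rank at most $2^m$ at the selected cuts and
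\[
\|\psi_t-u\|^2\le m^{-2}\sum_{c=1}^{n-1}S_{t,c}.
\]
Every cut is within $m$ qubits of a selected cut or of an end of the line. Moving a cut past one qubit at most doubles the rank, so $u\in\M_{4^m}$. Theorem~\ref{thm:delay} with $r=4^m$ and $W=\mathcal V/m^2$ gives mean squared error $2\mathcal V/m^3$ in time $2^{O(m)}\poly(n,T)$. Take the least $m\ge1$ with $m^3\ge2\mathcal V/\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
We first show that $q_{A\cap B}(v)\le2q_A(v)+q_B(v)$ for any sets $A$ and $B$. Let $f=g\otimes h$ be a nearest vector to $v$ that factors, with $g$ on $A$ and $h$ on its complement. Let $\sigma$ be the largest Schmidt coefficient of $g$ between $A\cap B$ and $A\setminus B$. The largest Schmidt coefficient of $f$ across $A\cap B$ is $\sigma\|h\|$. Across $B$ it is $\sigma$ times a Schmidt coefficient of $h$, and so is at most $\sigma\|h\|$. Hence $q_{A\cap B}(f)\le q_B(f)$. The Lipschitz property now gives
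\[
q_{A\cap B}(v)\le q_A(v)+q_B(f)\le2q_A(v)+q_B(v).
\]
The claim for intersections follows by induction, taking $A=A_k$ and $B=A_1\cap\dots\cap A_{k-1}$. The claim for unions follows because $q_A$ is unchanged when $A$ is replaced by its complement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocked}]
Take $C=8\cdot71^2$. For fixed $p$ and $\kappa$, the rank $s$ and the number of sets examined are polynomial, which gives the running time.

Algorithm~\ref{algo:reorder} is a run of Algorithm~\ref{algo:iht} on $nT$ unitary steps, namely one gate and $n-1$ moves in each iteration. During iteration $t$, the exact state of this run is $\psi_t$ written in the current order. The bound of Theorem~\ref{thm:main} holds for every sequence of steps and every initial segment of it, so it does not matter that the moves are chosen adaptively.

We prove the following statements by induction on $t$.
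\begin{enumerate}
\item[(i)] Every $A\in\cP_t$ has $|A|\le p$ and $q_A(\psi_t)\le5p\zeta$.
\item[(ii)] In each of the $n$ orders used in iteration $t$, we have $\eps_r(\psi_t)\le4\eps$.
\item[(iii)] After iteration $t$, we have $\|\phi-\psi_t\|\le\zeta$.
\end{enumerate}
They are trivial for $t=0$. Suppose that they hold up to $t-1$.

\emph{Proof of (i).} By (iii) for $t-1$, the vector $z=U_t\phi$ satisfies $\|z-\psi_t\|\le\zeta$. Hence $\|z-u_t\|\le\zeta+\sqrt\eps\le2\zeta$. Every block of $u_t$ is therefore listed, so each $A\in\cP_t$ lies in a block $B$ of $u_t$. For each qubit of $B\setminus A$, some listed set or its complement contains $A$ and omits that qubit. Thus $A$ is an intersection of at most $p$ sets, each of which is listed or is the complement of a listed set. Lemma~\ref{lem:closure} gives $q_A(z)\le4p\zeta$, and so $q_A(\psi_t)\le5p\zeta$.

\emph{Proof of (ii).} Form $\cP'$ from $\cP_{t-1}$ by merging the at most three parts on which $U_t$ acts. The gate acts inside one part of $\cP'$. By (i) for $t-1$ and Lemma~\ref{lem:closure}, every $A\in\cP'$ therefore satisfies $q_A(\psi_t)=q_A(\psi_{t-1})\le30p\zeta$. Let $\cQ$ be the common refinement of $\cP'$ and $\cP_t$. Using Lemma~\ref{lem:closure} again,
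\[
q_A(u_t)\le2(30p\zeta+5p\zeta)+\sqrt\eps\le71p\zeta\qquad\text{for all }A\in\cQ.
\]

Write $u_t=\bigotimes_Bu_B$ as a product of unit vectors over its blocks. Each block is a union of parts of $\cQ$. For $A\in\cQ$, let $a_A$ be a top unit eigenvector of the reduced density matrix of $u_t$ on $A$, so that $\|(I-a_Aa_A^\dagger)u_t\|=q_A(u_t)$. Decompose $u_B=u_B^0+u_B^1$, where $u_B^0$ is the orthogonal projection of $u_B$ onto $\bigotimes_{A\subseteq B}a_A$. The projections $a_Aa_A^\dagger$ commute, so the union bound gives $\|u_B^1\|^2\le\sum_{A\subseteq B}q_A(u_t)^2$. Therefore
\[
\mu:=\sum_B\|u_B^1\|^2\le n(71p\zeta)^2=Cp^2n^2T\eps\le\eps^{\kappa/(1+\kappa)},
\]
where the last step is the hypothesis on $\eps$.

Now expand $\bigotimes_B(u_B^0+u_B^1)$. The terms are orthogonal, and their squared norms form the joint distribution of independent events with probabilities $\|u_B^1\|^2$. Let $v$ be the sum of the terms with at most $j$ factors of the form $u_B^1$. There are at most $(n+1)^j$ such terms. A union bound over sets of $j+1$ blocks, together with $(j+1)\kappa\ge1+\kappa$, gives
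\[
\|u_t-v\|^2\le\mu^{j+1}\le\eps.
\]
Hence $\|\psi_t-v\|^2\le4\eps$, and it remains to bound the rank of $v$.

Each order used in iteration $t$ consists of a prefix of $\pi_t$ followed by the other qubits in the order $\pi_{t-1}$. The set $L$ of qubits to the left of any cut is therefore $L_1\cup L_2$, where $L_1$ is a prefix of $\pi_t$ and $L_2$ is a prefix of $\pi_{t-1}$. A part of $\cQ$ that is split by $L$ must be split by $L_1$ or by $L_2$. The set $L_1$ splits at most one part of $\cP_t$. Among the parts of $\cP'$, the set $L_2$ splits at most the merged part and one other. So the parts of $\cQ$ split by $L$ contain at most $p+3p+p=5p$ qubits in total.

Each term of $v$ is a tensor product whose factors are supported on parts of $\cQ$ and on at most $j$ blocks. The factors split by $L$ thus involve at most $(j+5)p$ qubits, and the term has rank at most $2^{(j+5)p}$ at the cut. Summing over the terms shows that $v\in\M_r$ in this order.

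\emph{Proof of (iii).} Apply Theorem~\ref{thm:main} with $\eta=1$ and with $nT$ in place of $T$. By (ii) for iterations $1,\dots,t$, the squared error is at most $2\cdot nt\cdot4\eps\le\zeta^2$.

Statement (iii) for $t=T$ is the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:blowup}]
Let $e_i=|ii\rangle$ for $0\le i\le2s$, so that $\psi_0=e_0$. For $0<\tau<1$, put
\[
f=e_0+\tau\sqrt s\,e_1,\qquad g=e_0+\tau\big(\tfrac12e_1+e_2+\dots+e_s\big).
\]
Then $P_s(g)=g-\frac\tau2e_1$. As $\tau\to0$,
\[
\sin^2\angle(f,g)=\big(2s-\sqrt s-\tfrac34+o(1)\big)\tau^2,\qquad
\sin^2\angle(f,P_s(g))=\big(2s-1+o(1)\big)\tau^2.
\]
For $s\ge2$, the limit of the second quantity divided by the first lies strictly between $\varrho=1+1/(3\sqrt s)$ and $2$. By continuity there is $\omega^*\in(0,\pi/2)$ with the following property: every angle in $(0,\omega^*]$ equals $\angle(f,g)$ for some $\tau$ at which this ratio lies in $[\varrho,2]$.

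Let $\eps=2^{-T}\sin^2\omega^*$, and choose $U_1$ so that
\[
\psi_1=\sqrt{1-\eps}\,e_0+\sqrt{\eps/(2s)}\,(e_1+\dots+e_{2s}).
\]
Then $0<\eps_2(\psi_1)\le\eps$. Let $\omega_t$ be the angle between $\psi_t$ and $\phi_t$; their inner product will always be positive. The first thresholding discards $s+1$ of the small singular values, so $\eps/2\le\sin^2\omega_1\le\eps$.

For $2\le t\le T$, suppose that $\sin^2\omega_{t-1}\le2^{t-2}\eps$, so that $\omega_{t-1}\le\omega^*$. Choose $\tau$ as above with $\angle(f,g)=\omega_{t-1}$. Two pairs of vectors with the same Gram matrix are related by a unitary. We can therefore let $U_t$ map $\psi_{t-1}$ and $\phi_{t-1}$ to positive multiples of $f$ and $g$. Then $\eps_2(\psi_t)=0$ and
\[
\varrho\sin^2\omega_{t-1}\le\sin^2\omega_t\le2\sin^2\omega_{t-1}.
\]
The induction continues, and at the end $\|\psi_T-b\,\phi_T\|^2\ge\sin^2\omega_T\ge\varrho^{T-1}\eps/2$ for every $b$.
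\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeno}]
We use the qubits of $V$, a \emph{flag} qubit, a \emph{pointer} qubit and $O(m)$ ancillas. Let $e$ be the all-zero state of the flag and the qubits of $V$. Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=\pi/(2K)$. Let $F$ be the circuit that first rotates the flag by the angle $\theta$, taking $|0\rangle$ to $\cos\theta|0\rangle+\sin\theta|1\rangle$, and then applies each gate of $V$ controlled on the flag. One \emph{round} consists of four operations:
\begin{enumerate}
\item Apply $F$.
\item Multiply by $i$ if the pointer, the flag and the output qubit of $V$ all equal $1$.
\item Apply $F^\dagger$.
\item Apply $2ee^\dagger-I$. To do so, compute the OR of the flag and the qubits of $V$ into the ancillas by a chain of reversible OR gates, flip the sign if the result is $1$, and uncompute.
\end{enumerate}
The full circuit applies a Hadamard gate to the pointer, performs $K$ rounds, applies a second Hadamard gate to the pointer, and accepts if the pointer is measured as $1$. It has $\Theta(mK)$ gates.

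When the pointer is $0$, a round fixes $e$. When the pointer is $1$, a round acts as
\[
G=(2ee^\dagger-I)\big(I+(i-1)\Pi\big),
\]
where $\Pi=F^\dagger\Pi'F$ and $\Pi'$ projects onto the flag and the output qubit both being $1$. Let $\lambda=\|\Pi e\|^2=\pi a/(2K)<1/2$. We claim that there is a real $\nu=2\lambda+O(\lambda^2)$ with
\begin{equation}\label{eq:phase}
\|G^ke-e^{ik\nu}e\|\le2\sqrt\lambda\qquad\text{for all }k\ge0.
\end{equation}
If $\lambda=0$, take $\nu=0$. Otherwise $G$ preserves the plane spanned by $\Pi e$ and $(I-\Pi)e$. On this plane it has determinant $-i$ and trace $(1-i)(1-2\lambda)$. Its eigenvalues there are therefore $e^{i\nu}$ and $-ie^{-i\nu}$, where $\nu\in[0,\pi/4]$ solves $\cos\nu-\sin\nu=1-2\lambda$. This gives $\nu=2\lambda+O(\lambda^2)$.

The reflection fixes $e$, so $\|Ge-e\|=\|(i-1)\Pi e\|=\sqrt{2\lambda}$. The second eigenvalue is at distance at least $\sqrt2$ from $1$. As the eigenvectors are orthogonal, the component of $e$ along the second one has norm at most $\sqrt\lambda$. This proves \eqref{eq:phase}.

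After $k$ rounds, the state is thus within $2\sqrt\lambda$ of the product state
\[
\chi_k=\tfrac1{\sqrt2}\big(|0\rangle+e^{ik\nu}|1\rangle\big)\otimes|0\cdots0\rangle.
\]
Every gate of the next round fixes $\chi_k$, except for the two flag rotations, each of which is within $\theta$ of the identity in operator norm. So every state inside that round is within $2\sqrt\lambda+2\theta=O(K^{-1/2})$ of $\chi_k$. The Hadamard gates preserve product states, so the first claim holds at all times.

Finally, $K\nu=\pi a+O(1/K)$. The acceptance probability is therefore
\[
\sin^2(K\nu/2)+O(K^{-1/2})=\sin^2(\pi a/2)+O(K^{-1/2}).\qedhere
\]
\end{proof}

\end{document}
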